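# A Sharp Boundary between Piecewise Constant Volatility and Weak Gaussian GARCH Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fryzlewicz, Sapatinas and Subba Rao showed that independent returns with piecewise constant volatility reproduce several statistics usually attributed to GARCH. We determine when this can be improved from several statistics to all of them. We observe $N$ returns, allow at most $N^\mu$ arbitrarily spaced jumps, $0\le\mu<1$, and leave the law of the *iid* innovations unspecified. The target is the Gaussian GARCH(1,1) process with a fixed coefficient $\beta\in[0,1)$ and an ARCH coefficient $\alpha\to0$. The critical size of $\alpha$ is $N^{-1/2}$ for $\mu\le1/2$, $N^{\mu/2-3/4}$ for $1/2<\mu\le3/4$, and $N^{-3(1-\mu)/2}/\log^2N$ for $\mu>3/4$.

Below this rate, we construct an innovation law and an exogenous random step volatility whose returns are asymptotically indistinguishable from GARCH in total variation. Above it, a test based on the finest-scale Haar-Fisz coefficients separates the two models. Its level is controlled in finite samples, with no conditions on moments or jump sizes.

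**Keywords:** Detection Boundary; GARCH Models; Haar-Fisz Coefficients; Minimax Lower Bounds; Structural Breaks.

## 1 Introduction

Models for financial log-returns are commonly judged by whether they reproduce three "stylised facts":

1. Returns are centred near zero and are nearly uncorrelated.
2. Their sample kurtosis exceeds the Gaussian value.
3. Their squares are positively autocorrelated.

The GARCH model of Bollerslev (1986) produces these features through feedback from past returns to present volatility. Shifts in the unconditional variance can produce them without feedback (Lamoureux & Lastrapes, 1990; Mikosch & Stărică, 2004). Fryzlewicz, Sapatinas & Subba Rao (2006), henceforth FSS, therefore asked whether non-linearity is needed at all once stationarity is dropped. They proposed a model with piecewise constant volatility and *iid* innovations of unspecified law, and showed in their Proposition 2.1 that it accounts for the above facts.

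That result leaves open whether some other statistic would tell the two explanations apart. Patilea & Raïssi (2014) test for ARCH effects under a fixed piecewise Lipschitz variance, and Chronopoulos *et al.* (2022) do so after removing a smooth persistent component. Growing numbers of jumps have been studied for shifts in the mean, which is the form the FSS model takes after taking logarithms of squares. The autocovariance estimators of Tecuapetla-Gómez & Munk (2017) have bias $O(M/N)$ under $M$ bounded, separated jumps, and are root-$N$ consistent if $M=o(N^{1/2})$. The autocorrelation test of Liu *et al.* (2025) tolerates more jumps, but relies on a minimum segment length. We know of no earlier result giving the best possible power when more than $N^{1/2}$ jumps may be placed arbitrarily.

Our aims, for Gaussian GARCH(1,1) with fixed $\beta<1$ and $\alpha\to0$, and for $M=\lfloor N^\mu\rfloor$ with $\mu<1$, are:

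- to derive a moment inequality which the FSS model must obey, whatever its innovation law;
- to turn it into a test which, for $\mu>1/2$, detects values of $\alpha$ polynomially smaller than the bias level $M/N$;
- to construct versions of the FSS model which show that no test has a better rate, even by a logarithmic factor.

Section 2 sets out the models and the critical rate. Section 3 gives the inequality and the test, and Section 4 the matching construction. Section 5 concludes. The proofs are in three Appendices.

## 2 The two models and the critical rate

### 2.1 The non-stationary model

Let $N=2n$ be even. The FSS model is

$$X_t=\sigma(t/N)Z_t,\qquad t=1,\dots,N, \tag{1}$$

where $\sigma>0$ is deterministic and the $Z_t$ are *iid*. Let $\mathcal P_N(M)$ be the set of all laws of the form (1) in which $P(Z_t=0)=0$ and the sequence $\sigma(t/N)$ changes value at most $M$ times. Unlike FSS, we allow $\sigma$ and the innovation law to depend on $N$.

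The test will be valid on all of $\mathcal P_N(M)$. The construction will use only well-behaved members, which satisfy

$$\tfrac12\le\sigma^2\le2,\quad \mathbb EZ_t=0,\quad \mathbb EZ_t^2=1,\quad \mathbb E|Z_t^2-1|^j\le c^{j-2}j!\,\mathrm{Var}(Z_t^2)\quad(j\ge3), \tag{2}$$

with $c$ independent of $N$. The last condition is the strongest form of Assumption 3.1 of FSS.

### 2.2 The GARCH benchmark

Let $\mathbb G_N$ be the law of $N$ consecutive values of the stationary process

$$X_t=h_t^{1/2}\varepsilon_t,\qquad h_t=1-\alpha-\beta+\alpha X_{t-1}^2+\beta h_{t-1},$$

where the $\varepsilon_t$ are *iid* $N(0,1)$. The following assumption is in force throughout.

**Assumption 2.1** *The numbers $\beta\in[0,1)$ and $\mu\in[0,1)$ are fixed, $M=\lfloor N^\mu\rfloor$, and $0<\alpha=\alpha_N\to0$.*

The critical rate is

$$r_N=\begin{cases}N^{-1/2}, & 0\le\mu\le1/2,\\ N^{\mu/2-3/4}, & 1/2<\mu\le3/4,\\ N^{-3(1-\mu)/2}(\log N)^{-2}, & 3/4<\mu<1.\end{cases}$$

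## 3 A Haar-Fisz testing theory

### 3.1 A distribution-free moment inequality

Consider the finest-scale Haar-Fisz coefficients of FSS and their transforms

$$f_k=\frac{X_{2k-1}^2-X_{2k}^2}{X_{2k-1}^2+X_{2k}^2},\qquad U_k=\log\frac{1+f_k}{1-f_k},\qquad k=1,\dots,n.$$

Put $U_{n+1}=U_1$ and $\gamma=M/n$, and write $\langle\cdot\rangle$ for the average over $k$. For $\omega>0$, define

$$\begin{aligned}T_1&=\langle\cos\omega U_k\rangle, & T_3&=\langle\sin\omega U_k\,\sin\omega U_{k+1}\rangle,\\ T_2&=\langle\cos2\omega U_k\rangle, & T_4&=\langle\cos2\omega U_k\,\cos2\omega U_{k+1}\rangle.\end{aligned}$$

**Proposition 3.1** *Suppose that $\gamma\le1/4$. Under every law in $\mathcal P_N(M)$, and for every $\omega$, the means $m_i=\mathbb ET_i$ satisfy*

$$m_2^2m_3^2\le4\gamma\,m_1^4\left\{4\gamma^2m_2^2+|m_4-m_2^2|\right\}. \tag{3}$$

A few jumps can create correlation, measured by $m_3$, only if they are large and clustered. Such jumps also show up in $m_4-m_2^2$. For GARCH at a fixed $\omega$, however, $m_3$ is of order $\alpha$, while $m_4-m_2^2=O(\alpha^2)$, up to $O(1/N)$ end effects.

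### 3.2 The testing algorithm

The inputs are the returns, the exponent $\mu$ and a tolerance $\tau>0$. Neither $\alpha$ nor $\beta$ is needed.

1. Set $\delta=\min(1-\mu,\,2\mu-3/2)$ and $\omega_N=\max\{1,\delta\log N/(8\pi)\}$.
2. For each $\omega\in\{1,\omega_N\}$, compute $T_1,\dots,T_4$.
3. Reject model (1) if, for at least one of these frequencies, no vector $(m_1,\dots,m_4)$ with $\max_i|m_i-T_i|\le\tau n^{-1/2}$ satisfies (3).

**Theorem 3.1** *(Detection.) Suppose that Assumption 2.1 holds.*

*(a) If $\gamma\le1/4$, the rejection probability is at most $16/\tau^2$ under every law in $\mathcal P_N(M)$.*

*(b) If $\tau$ is fixed and $\alpha/r_N\to\infty$, the rejection probability under $\mathbb G_N$ tends to one.*

**Remark 3.1** By conditioning, part (a) also covers a random $\sigma$ with at most $M$ jumps which is independent of the innovations.

## 4 Imitating GARCH

**Theorem 4.1** *(Imitation.) Suppose that Assumption 2.1 holds and that $\alpha/r_N\to0$. For all large $N$, there exist a symmetric continuous innovation law and a random function $\sigma$, independent of the innovations, such that:*

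*(a) $\sigma$ has at most $M$ jumps, and (2) holds;*

*(b) the total variation distance between $\mathbb G_N$ and the law of the returns (1) tends to zero.*

*Consequently, the power of any test against $\mathbb G_N$ is at most its size over $\mathcal P_N(M)$, plus $o(1)$.*

The two theorems determine how many jumps it takes to do without non-linearity.

**Corollary 4.1** *Let $\beta\in[0,1)$ be fixed and $\alpha=N^{-a}$, where $0<a<1/2$. Put*

$$\mu^*=\min\left(\tfrac32-2a,\ 1-\tfrac{2a}3\right).$$

*Imitation as in Theorem 4.1 is possible with $N^\mu$ jumps if $\mu^*<\mu<1$, and impossible if $\mu<\mu^*$.*

**Remark 4.1** The construction has three ingredients. First, pairs of equal small shocks are added to the log-volatility at a low rate, which reproduces GARCH to first order in $\alpha$. Second, for $\mu>3/4$, we add further shocks whose dependence cancels the higher-order discrepancies. Third, the innovation law is obtained by deconvolving the marginal effect of the shocks from the Gaussian law. The main difficulty is to show that the last two ingredients are non-negative measures.

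Hiding a sparse signal in an unknown noise law is a known device for independent observations; see Cai & Jin (2010), who also match Fourier transforms on a growing band, and Comminges *et al.* (2021). Here the entire law of a dependent process must be matched. For positivity we use an inductive argument from the theory of polymer systems (see Gruber & Kunz, 1971).

## 5 Concluding remarks

Under Assumption 2.1, the explanation of the stylised facts given by FSS extends to every statistic when $\alpha=o(r_N)$. In that range, no residual diagnostic or comparison of forecasts can separate their model from GARCH. When $\alpha/r_N\to\infty$, four averages of the Haar-Fisz coefficients suffice.

The construction uses segments as short as one observation, so Theorem 4.1 does not cover classes with a minimum segment length. We have not treated $\beta\to1$, fixed $\alpha$ or non-Gaussian GARCH. The constants in the test are conservative, and we make no claim about its power in samples of practical size.

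## A Properties of the Haar-Fisz test

In all the Appendices, $C$ denotes constants independent of $N$, and $0^0=1$. In asymptotic arguments $N$ is taken sufficiently large.

**Proof of Proposition 3.1.** We have $U_k=\Delta_k+\log Z_{2k-1}^2-\log Z_{2k}^2$, where the $\Delta_k$ are deterministic and at most $M$ of them are non-zero. The $U_k$ are independent, and

$$\mathbb Ee^{i\omega U_k}=e^{i\omega\Delta_k}\chi(\omega),\qquad\chi(\omega)=|\mathbb Ee^{i\omega\log Z_1^2}|^2.$$

Put $w_k=\sin^2\omega\Delta_k$, so that $\langle w_k\rangle\le\gamma$. Since $m_1\ge(1-2\gamma)\chi(\omega)\ge\chi(\omega)/2$, the Cauchy-Schwarz inequality gives

$$m_3^2\le\chi(\omega)^4\gamma\langle w_kw_{k+1}\rangle\le16\gamma m_1^4\langle w_kw_{k+1}\rangle.$$

Also, $|m_2|\le\chi(2\omega)$ and $m_4-m_2^2=4\chi(2\omega)^2(\langle w_kw_{k+1}\rangle-\langle w_k\rangle^2)$. Hence

$$m_2^2\langle w_kw_{k+1}\rangle\le\gamma^2m_2^2+|m_4-m_2^2|/4.$$

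Combining the last two displays gives (3). □

**Proof of Theorem 3.1.** Under (1), the variances of $T_1,\dots,T_4$ are at most $1/n$, $1/n$, $3/n$ and $3/n$. Chebyshev's inequality at the two frequencies, together with Proposition 3.1, gives (a).

For (b), let $\omega\ge1$. We first expand the means under $\mathbb G_N$. We have $h_t\ge1/2$, $\mathbb Eh_t=1$ and

$$h_t-1=\alpha\sum_{j\ge1}\beta^{j-1}(X_{t-j}^2-1),\qquad\mathrm{Var}(h_t)=\frac{2\alpha^2}{1-(\alpha+\beta)^2-2\alpha^2}\le C\alpha^2. \tag{4}$$

It follows that $\mathbb E(\log h_t)^2\le C\alpha^2$ and

$$\mathbb E\Big|\log h_t-\alpha\sum_{j\ge1}\beta^{j-1}(\varepsilon_{t-j}^2-1)\Big|\le C\alpha^2.$$

Write $Y_t=\log X_t^2$ and $\hat p(x)=\mathbb Ee^{ix\log\varepsilon_1^2}=2^{ix}\Gamma(1/2+ix)/\sqrt\pi$. Then $|\hat p(x)|^2=1/\cosh\pi x$ and $\mathbb E\{(\varepsilon_1^2-1)e^{ix\log\varepsilon_1^2}\}=2ix\hat p(x)$. Thus, for $|x_t|\le2\omega$,

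$$\mathbb Ee^{i\sum_{t=1}^4x_tY_t}=\prod_{t=1}^4\hat p(x_t)\Big\{1-2\alpha\sum_{s<t}\beta^{t-s-1}x_sx_t\Big\}+O(\alpha^2\omega^2).$$

At the point $(x,-x,x',-x')$ this becomes

$$\mathbb Ee^{i(xU_1+x'U_2)}=\frac{1+2\alpha\{x^2+x'^2+(1-\beta)^2xx'\}}{\cosh\pi x\,\cosh\pi x'}+O(\alpha^2\omega^2). \tag{5}$$

Next we bound the variances. Replacing $\varepsilon_s$ by an independent copy $\varepsilon'_s$ changes $h_t$, for $t>s$, by

$$\alpha h_s(\varepsilon_s'^2-\varepsilon_s^2)\prod_{s<r<t}(\alpha\varepsilon_r^2+\beta).$$

This has $L_2$ norm at most $C\bar\beta^{t-s}$, where $\bar\beta=(1+\beta)/2$. At most two summands of $nT_i$ contain $Y_s$. So $nT_i$ changes in $L_2$ by $O(\omega)$ if $1\le s\le N$, and by $O(\omega\bar\beta^{|s|})$ if $s\le0$. The Efron-Stein inequality bounds a variance by half the sum of these squared changes, giving $\mathrm{Var}(T_i)\le C\omega^2/N$.

Put $\chi_j=1/\cosh(j\pi\omega)$ and $z=\omega^2(N^{-1/2}+\alpha^2)$. The cyclic term contributes $O(1/N)$. By (5), uniformly over the vectors considered in step 3 of the algorithm,

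$$\begin{aligned}m_1&=\chi_1(1+2\alpha\omega^2)+O_P(z), & m_3&=-2(1-\beta)^2\alpha\omega^2\chi_1^2+O_P(z),\\ m_2&=\chi_2(1+8\alpha\omega^2)+O_P(z), & m_4&=\chi_2^2(1+16\alpha\omega^2)+O_P(z).\end{aligned}$$

Suppose that

$$e^{2\pi\omega}(N^{-1/2}+\alpha^2)=o(\alpha),\quad\gamma e^{4\pi\omega}(N^{-1/2}+\alpha^2)=o(\alpha^2),\quad\gamma^3=o(\alpha^2\omega^4). \tag{6}$$

Then $\alpha\omega^2\to0$ and $m_4-m_2^2=O_P(z)$. Both $\chi_1^2$ and $\chi_2$ are at least $e^{-2\pi\omega}$. Dividing (3) by $m_1^4m_2^2$ would therefore give

$$4(1-\beta)^4\alpha^2\omega^4\{1+o_P(1)\}\le16\gamma^3+O_P(\gamma ze^{4\pi\omega})=o_P(\alpha^2\omega^4).$$

So the test rejects with probability tending to one.

It remains to check (6). For $\mu\le3/4$ it holds with $\omega=1$, since $r_N\asymp\max(N^{-1/2},\gamma^{1/2}N^{-1/4},\gamma^{3/2})$. For $\mu>3/4$, it holds with $\omega=1$ along those $N$ for which $\alpha>\gamma$. Along the others take $\omega=\omega_N$, so that $e^{4\pi\omega}=N^{\delta/2}$. The first condition follows from $N^{-3/8}\le\alpha\le\gamma$ and $\delta\le1-\mu<1/4$. The second follows from $\delta/2<\min(1-\mu,2\mu-3/2)$ and $\alpha\ge r_N$. The third is equivalent to $\alpha/r_N\to\infty$. □

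## B Polynomial multiples of the log-chi-squared density

The notation from here on is local to Appendices B and C. Write $u=e^y$ and $D=-d/dy$, and let

$$p(y)=(2\pi)^{-1/2}\exp(y/2-u/2)$$

be the density of $\log\varepsilon_1^2$. We write $\|\cdot\|$ for the $L_1$ norm of a function or the total variation norm of a signed measure.

Since $Dp=(u-1)p/2$, the space $V_d$ of functions $q(u)p$ with $\deg q\le d$ is also the space of functions $Q(D)p$ with $\deg Q\le d$. We call $Q$ the *symbol* of the function, and likewise in several variables. For $Q=\sum c_{\mathbf a}\prod_tD_t^{a_t}$ and $\Lambda\ge1$, put $|Q|_\Lambda=\sum|c_{\mathbf a}|\Lambda^{\sum_t a_t}$. The identity $uQ(D)p=Q(D+1)(2D+1)p$ shows that, on symbols of degree at most $j$ in $D_t$,

$$\text{multiplication by }u_t\text{ multiplies }|\cdot|_\Lambda\text{ by at most }3\Lambda(1+1/\Lambda)^j. \tag{7}$$

**Lemma B.1** *There is an absolute constant $C_0\ge1$ such that, for $d\ge1$, $0\le a\le d$, $\theta\in\mathbb R$ and $g=Q(D)p\in V_d$:*

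*(i) $|Q|_d\le C_0^d\|g\|$;*

*(ii) $\int u^d|D^ap|\,dy\le d^a(C_0d)^d$;*

*(iii) $\|Dg\|\le C_0d\|g\|$;*

*(iv) $|D^ap(y-\theta)|\le3\,a!\,(1+u)^ae^{|\theta|(1+u)/2}p(y)$.*

**Proof.** For complex $|z|\le1$ we have $\mathrm{Re}\,e^z\ge e^{-2|z|}$. Hence

$$|p(y+z)|\le Cu^{1/2}e^{-u/20},\qquad|p(y-\theta+z)|\le p(y)e^{(|\theta|+2|z|)(1+u)/2}.$$

Cauchy's estimate with radius $1/(1+u)$ gives (iv). With radius one it gives

$$|D^ap(y)|\le Ca!\,u^{1/2}e^{-u/20}, \tag{8}$$

which implies (ii).

Write $g=q(u)p$ with $q=\sum q_ju^j$. The $\chi_1^2$ density is at least $C^{-d}$ on $[d,2d]$, so $\int_1^2|q(xd)|\,dx\le C^d\|g\|$. Expand $x\mapsto q(xd)$ in the Legendre polynomials of $[1,2]$. The $j$th of these is bounded by one there, has squared norm $1/(2j+1)$, and has absolute coefficient sum at most $C^j$. Thus $\sum|q_j|d^j\le C^d\|g\|$. By (7), the symbol of $u^jp$ has $|\cdot|_d\le(9d)^j$, and (i) follows.

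The same coefficient bound gives $\|g(\cdot+z)\|\le C^d\|g\|$ for $|\mathrm{Im}\,z|\le1$; note that this norm depends only on $\mathrm{Im}\,z$. The three-lines theorem improves the bound to $C^{d|\mathrm{Im}\,z|}\|g\|$. Cauchy's estimate with radius $1/d$ now gives (iii). □

By Fubini's theorem, an $L_1$ inequality valid on a space of univariate functions can be applied in any coordinate of a multivariate function whose sections lie in that space. We call this *slicing*.

## C Proof of Theorem 4.1

With symmetric innovations, the signs of the returns are *iid*, uniform and independent of the absolute values in both models. It therefore suffices to match the law $P$ of $(\log X_t^2)_{t\le N}$ under $\mathbb G_N$.

The Kullback-Leibler divergence between $N(0,h)$ and $N(0,h')$ is at most $2(h-h')^2$ when $h,h'\ge1/2$. Condition on the pre-sample values and apply the chain rule. By (4), the divergence of $\mathbb G_N$ from Gaussian white noise is at most $CN\alpha^2$. Pinsker's inequality settles the case $\mu\le1/2$, with $\sigma\equiv1$.

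We refer to $1/2<\mu\le3/4$ as Case I and to $\mu>3/4$ as Case II. Set

$$\rho=N^{\mu-1}\max\{(\alpha/r_N)^{1/2},1/\log N\},\qquad\eta=(2\alpha/\rho)^{1/2}.$$

Then $N\rho=o(M)$, and

$$\alpha^2/\rho=o(N^{-1/2})\ \text{ in Case I},\qquad\alpha^2\rho^{-3}\log^4N\to0\ \text{ in Case II}. \tag{9}$$

In both cases $\eta$ is bounded by a negative power of $N$. Fix $k\ge4$ such that $\eta^k\le N^{-2}$. Choose an integer $L$ with $\log N\le L=O(\log N)$ and $\beta^{2L}\le1/N$. Put

$$d=(k+1)(3L+1),\qquad K=e^3C_0^2,\qquad I=\{y:u\le Kd\}.$$

Lemma B.1(i), (ii) and Markov's inequality give

$$\int_{I^c}|g|\le N^{-3}\|g\|,\qquad g\in V_d. \tag{10}$$

### Step 1: a polynomial approximation to GARCH

Let $x_t=\alpha\sum_{j=1}^{\min(L,t-1)}\beta^{j-1}(u_{t-j}-1)$, and let $P^\circ$ be the law obtained by using conditional variances $1+x_t$ in place of $h_t$. As above, the divergence of $P$ from $P^\circ$ is at most $C\alpha^2\sum_t\beta^{2\min(L,t-1)}\to0$.

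The density of $P^\circ$ is $p^{\otimes N}\prod_t\lambda(x_t,u_t)$, where

$$\lambda(x,u)=(1+x)^{-1/2}e^{ux/(2+2x)}=\sum_{j\ge0}x^j\lambda_j(u).$$

Here $\lambda_j$ is a polynomial of degree $j$, $\lambda_0=1$, $\lambda_1=(u-1)/2$, and $\int\lambda_jp=0$ for $j\ge1$. Define

$$G=p^{\otimes N}\prod_t\sum_{j=0}^kx_t^j\lambda_j(u_t).$$

It has degree at most $k(L+1)$ in each $u_t$. Integrating out $y_N,y_{N-1},\dots$ in turn shows that $\int G=1$.

On $I^N$ we have $|x_t|\le C\alpha d$, and $\lambda(\cdot,u_t)$ is uniformly bounded on the complex disc of radius $1/(Kd)$. Each truncation error is therefore at most $(C\alpha d^2)^{k+1}=o(1/N)$, while $\lambda(x_t,u_t)\to1$ uniformly. Hence $G/P^\circ\to1$ uniformly on $I^N$.

By (10) and slicing, $|G|$ has mass at most $N^{-2}\|G\|$ outside $I^N$. It follows that $\|G\|\le1+o(1)$ and, since $\int G=1$, that $P^\circ(I^N)\to1$. Thus

$$\|G-P\|\to0. \tag{11}$$

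### Step 2: paired shocks

For each pair $e=\{s,t\}\subset\{1,\dots,N\}$ with $1\le t-s\le L$, put $\rho_e=\rho\beta^{t-s-1}$. Let $\bar\rho=2\rho/(1-\beta)$. Form a random vector $\theta^{(1)}$ from the following independent contributions, with uniform random signs:

- for each $e$, a Poisson($\rho_e$) number of shocks, each adding a common value $\pm\eta$ to both coordinates in $e$;
- for each $t$, a Poisson($\bar\rho-\sum_{e\ni t}\rho_e$) number of shocks, each adding $\pm\eta$ to coordinate $t$.

Identify a signed measure with its convolution operator, so that the point mass $\delta_\theta$ is $e^{\theta D}$. The addition formula for $\cosh$ shows that $\theta^{(1)}$ has law

$$B=b^{\otimes N}*\prod_e\exp(\rho_e\Gamma_e),\qquad b=\exp\{\bar\rho(\cosh\eta D-1)\},$$

where

$$\Gamma_e=\sinh\eta D_s\sinh\eta D_t+(\cosh\eta D_s-1)(\cosh\eta D_t-1).$$

The probability measure $b$ has a signed convolution inverse $b^{-1}$, obtained by changing the sign of $\bar\rho$.

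Let $R_e$ be the Taylor polynomial of $\exp(-\rho_e\Gamma_e)$ of total degree $k$ in $(D_s,D_t)$. Then

$$R_e=1-2\alpha\beta^{t-s-1}D_sD_t+R'_e, \tag{12}$$

where $R'_e$ is a combination, with coefficients $O(\rho_e)$, of monomials $(\eta D_s)^a(\eta D_t)^{a'}$ with $a,a'\ge1$ and $4\le a+a'\le k$. Put

$$H=\Big(\prod_eR_e\Big)G,\qquad H'=(b^{-1})^{\otimes N}*H.$$

The absolute moments of order $k+1$ of the signed measure $\exp(-\rho_e\Gamma_e)$ are $O(\eta^{k+1})$. Taylor's formula with integral remainder therefore gives

$$\exp(\rho_e\Gamma_e)R_e=1+\sum_{a=0}^{k+1}m_{e,a}(\eta D_s)^a(\eta D_t)^{k+1-a},$$

with signed measures satisfying $\|m_{e,a}\|\le C$. Expand the product of these operators over $e$, and apply the derivatives to $G$ first. Each time point belongs to at most $2L$ pairs, so no degree exceeds $d$. Lemma B.1(iii) and slicing yield

$$\|B*H'-G\|\le\big[\{1+(C\eta d)^{k+1}\}^{NL}-1\big]\|G\|\to0. \tag{13}$$

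It remains to approximate $H'$ by the law of an *iid* sequence plus an independent sparse vector.

### Step 3: expansion into connected pieces

Expand all the products defining $H$. From the factor of $G$ indexed by $t$, we select either $1$ or a term

$$\alpha^j\lambda_j(u_t)\prod_{r=1}^j\beta^{t-s_r-1}(u_{s_r}-1),\qquad1\le j\le k.$$

In the latter event we draw the edges $\{s_r,t\}$, with labels $r=1,\dots,j$. From $R_e$ we select either $1$ or $R_e-1$; in the latter event we draw the edge $e$ with label $0$.

Each selection is determined by its labelled multigraph, and its symbol factorises over the connected components. Let $\Phi_A$ be the sum of the symbols of the connected graphs with vertex set $A$, where $|A|\ge2$. For $S\subset\{1,\dots,N\}$, define

$$W_S=\sum\Phi_{A_1}\cdots\Phi_{A_l},$$

summing over all families of disjoint subsets of $S$; the empty family contributes $1$. The symbol of $H$ is $W:=W_{\{1,\dots,N\}}$. For any $t\in S$,

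$$W_S=W_{S\setminus\{t\}}+\sum_{A:\,t\in A\subset S}\Phi_AW_{S\setminus A}. \tag{14}$$

Given $\Lambda$ with $1\le\Lambda=O(\log N)$, define

$$[Q]=\sum_{\mathbf a}|c_{\mathbf a}|\prod_t(a_t^2\Lambda)^{a_t},\qquad\Sigma(z)=\max_t\sum_{A\ni t}z^{|A|}[\Phi_A].$$

**Lemma C.1** *Every monomial of $\Phi_A$ contains $D_{\max A}$. Moreover, if $z\ge1$ and $z\alpha\log^6N\to0$, then*

$$\Sigma(z)\le C\left\{z^2\alpha^2\Lambda^4/\rho+z^3\alpha^2\Lambda^4+z^4\alpha^3\log^{18}N\right\}. \tag{15}$$

**Proof.** Let $t=\max A$. If an edge labelled $0$ meets $t$, the graph contributes a derivative in $y_t$. Otherwise its contribution depends on $y_t$ only through a factor $\lambda_j(u_t)p(y_t)$ with $j\ge1$. In either case the integral over $y_t$ vanishes, which is the first claim.

Define the weight of a graph as the product of $\beta^{t-s-1}$ over its edges $\{s,t\}$, $s<t$. A connected graph with $m$ edges has at most $m+1$ vertices. From any given vertex it has a closed walk which traverses each edge exactly twice, and the labelled walk determines the graph. The total weight of such graphs containing a given vertex is thus at most

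$$\{2(k+1)/(1-\sqrt\beta)\}^{2m}=C^m.$$

By (7) and (12), the symbol of a graph with $m$ edges satisfies

$$|\cdot|_{\Lambda'}\le(C\alpha\Lambda'^2)^m\times\text{weight}, \tag{16}$$

provided that $1\le\Lambda'\le1/\eta$ and that either $\Lambda'\ge d$ or $m\le2$. We distinguish three cases.

1. If $m=1$, there are two graphs on each pair $e$. Their symbols are $2\alpha\beta^{t-s-1}D_sD_t$ and $R_e-1$, which add up to $R'_e$. We have $[R'_e]\le C\rho_e\eta^4\Lambda^4\le C\beta^{t-s-1}\alpha^2\Lambda^4/\rho$. This gives the first term of (15).
2. If $m=2$, the degrees are bounded, so $[\cdot]\le C|\cdot|_\Lambda$. Then (16) gives the second term.
3. If $m\ge3$, use $[\cdot]\le|\cdot|_{d^2\Lambda}$. By (16), these graphs contribute at most $\sum_{m\ge3}z^{m+1}(C\alpha\log^6N)^m$, which gives the third term. □

### Step 4: the innovation law

In Case I, let $\varpi=\delta_0$. In Case II, let $\Omega=\lceil K_1d\rceil$, where $K_1\ge K$ is a large constant, and define

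$$\psi(\theta)=(\cosh\theta)^{-\Omega},\qquad\nu(\theta)=\frac{c_\Omega\,\Omega\,\psi(\theta)}{1+\Omega^2\theta^2},\qquad\varpi=(1-\rho)\delta_0+\rho\nu.$$

The constant $c_\Omega$ makes $\nu$ a probability density, and is bounded above and away from zero.

The norm $\|m\|_*=\int e^{Kd|\theta|}|dm|(\theta)$ is submultiplicative under convolution. Since $\eta d\to0$, we have $\|b^{-1}-\delta_0\|_*\to0$. The inequality $x|\theta|-\log\cosh\theta\le x^2$, valid for $0\le x\le1$, gives $\|\nu\|_*\le C\exp(K^2d/K_1)$. Taking $K_1$ large ensures that $\rho\|\nu\|_*\to0$. The Neumann series then defines $\varpi^{-1}$, with $\|\varpi^{-1}-\delta_0\|_*\to0$.

Put $f=p*b^{-1}*\varpi^{-1}$, which integrates to one. By Lemma B.1(iv), $f/p\to1$ uniformly on $I$. By parts (iv) and (ii), for $0\le a\le d$,

$$|D^af|\le Ca!(1+u)^ap\ \text{ on }I,\qquad\int_{I^c}|D^af|\le2d^aC_0^{-d}N^{-3}. \tag{17}$$

Hence $F=f\mathbb I_I/\int_If$ is a probability density, and $\|F-f\|\le4N^{-3}$. In particular,

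$$\|F^{\otimes N}-f^{\otimes N}\|\to0. \tag{18}$$

**Lemma C.2** *Suppose that $g_0,\dots,g_d$ satisfy*

$$\|g_a-b^{-1}*D^ap\|\le4d^aC_0^{-d}N^{-3}. \tag{19}$$

*Let $H''$ be obtained from $W$ by replacing each monomial $\prod_{t=1}^ND_t^{a_t}$ by $\prod_{t=1}^Ng_{a_t}(y_t)$. If $\|H''\|$ is bounded, then $\|H''-H'\|\to0$.*

**Proof.** Let $T$ be the linear map taking $b^{-1}*D^ap$ to $g_a$. For $g=b^{-1}*Q(D)p$ with $\deg Q\le d$, Lemma B.1(i) gives

$$\|Tg-g\|\le4N^{-3}\|b*g\|\le4N^{-3}\|g\|.$$

Apply $T$ one coordinate at a time. Slicing gives $\|H''-H'\|\le\{(1+4N^{-3})^N-1\}\|H'\|$. Thus $\|H'\|$ is bounded too, and the claim follows. □

In the next two steps we find a probability measure $\Pi$ on $\mathbb R^N$ such that

$$\|H'-\Pi*F^{\otimes N}\|\to0. \tag{20}$$

In each step we choose functions $w_a$, with $w_0=1$, and substitute $w_a$ at coordinate $t$ for $D_t^a$. This turns $\Phi_A$ and $W_S$ into functions $\tilde\Phi_A$ and $\tilde W_S$. They still satisfy (14), because its products involve disjoint sets of coordinates.

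### Step 5: Case I

Take $g_a=\mathbb I_ID^af+F\int_{I^c}D^af$, so that $g_0=F$. Condition (19) follows from (17). Put $w_a=g_a/F$ on $I$. For $a\ge1$, $w_a$ is the function $D^af/F$ centred under $F$. By (17),

$$\|w_a\|_{L_2(F)}\le Ca!\,\{\mathbb E(1+\varepsilon_1^2)^{2a}\}^{1/2}\le(a^2\Lambda)^a$$

for a constant $\Lambda$. Under $F^{\otimes N}$ we therefore have $\|\tilde\Phi_A\|_2\le[\Phi_A]$.

Use (14) with $t=\max S$. By Lemma C.1, the sum over $A$ has conditional mean zero given the other coordinates, and the two factors in each summand are independent. Induction on $|S|$ gives

$$\mathbb E\tilde W_S=1,\qquad\mathbb E\tilde W_S^2\le\{1+\Sigma(1)^2\}^{|S|}.$$

By (9) and (15), $\Sigma(1)\le C\alpha^2/\rho=o(N^{-1/2})$. So $H''=\tilde WF^{\otimes N}$ satisfies $\|H''-F^{\otimes N}\|\to0$. Lemma C.2 gives (20), with $\Pi$ the point mass at zero.

### Step 6: Case II

We now realise the derivatives as changes in the law of further shocks. Let

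$$\kappa(\theta)=\psi(\theta)\,\frac{\cos\Omega\theta-\cos2\Omega\theta}{\pi\Omega\theta^2}.$$

The second factor is the de la Vallée Poussin kernel. Its Fourier transform lies in $[0,1]$ and equals one on $[-\Omega,\Omega]$. The factor $\psi$ is the characteristic function of a sum $\zeta$ of $\Omega$ independent hyperbolic secant variables, for which $\mathbb Ee^{\pm\zeta}=(\cos1)^{-\Omega}$. Hence

$$|\hat\kappa(\omega)-1|\le P(|\zeta|>\Omega-|\omega|)\le2e^{|\omega|-\Omega/3}.$$

Since $|\hat p(\omega)|\le\sqrt2e^{-\pi|\omega|/2}$, Fourier inversion bounds $|\kappa*D^ap-D^ap|$ by $C2^aa!e^{-\Omega/3}$. We use this for $|y|\le\Omega$. For $|y|>\Omega$, we use $\int e^{|\theta|/3}|\kappa|\le C$ and $\int e^{|y|/3}|D^ap|\le Ca!$, the latter from (8). Together these give

$$\|\kappa*D^ap-D^ap\|\le C\Omega\,2^aa!\,e^{-\Omega/3}. \tag{21}$$

Define $\varpi_0=\varpi$ and, for $a\ge1$, the signed measures of total mass zero

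$$\varpi_a=(1-\rho)D^a\kappa+\rho D^a\nu.$$

Take $g_a=f*\varpi_a$. Then $g_0=b^{-1}*p$, and for $a\ge1$,

$$g_a-b^{-1}*D^ap=(1-\rho)\,b^{-1}*\varpi^{-1}*(\kappa*D^ap-D^ap).$$

By (21), condition (19) holds if $K_1$ is large enough.

For real $\theta$ and complex $|z|\le1/(4\Omega)$, we have $|\cosh(\theta+z)|\ge(1-2|z|)\cosh\theta$. So $|\psi(\theta+z)|\le2\psi(\theta)$, and hence $|\kappa(\theta+z)|+|\nu(\theta+z)|\le C\nu(\theta)$. Cauchy's estimate gives

$$|D^a\kappa|+|D^a\nu|\le Ca!(4\Omega)^a\nu.$$

The densities $w_a=d\varpi_a/d\varpi$ therefore satisfy $|w_a|\le\rho^{-1}(a^2\Lambda)^a$, with $\Lambda=C\Omega=O(\log N)$. Consequently $|\tilde\Phi_A|\le\rho^{-|A|}[\Phi_A]$. By (9) and (15),

$$\Sigma(2/\rho)\le C\{\alpha^2\rho^{-3}\log^4N+\alpha^3\rho^{-4}\log^{18}N\}\to0.$$

We claim that $\tilde W_S>0$ and

$$\tfrac12\le\tilde W_S/\tilde W_{S\setminus\{t\}}\le\tfrac32\qquad\text{for all }t\in S. \tag{22}$$

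Suppose that this holds for all smaller sets. Then $0<\tilde W_{S\setminus A}\le2^{|A|-1}\tilde W_{S\setminus\{t\}}$ whenever $t\in A\subset S$. By (14), the ratio in (22) differs from one by at most $\Sigma(2/\rho)/2\le1/2$. This proves the claim by induction.

By Lemma C.1, each $\tilde W_S$ has mean one under $\varpi^{\otimes N}$. So $\Pi=\tilde W\varpi^{\otimes N}$ is a probability measure, and by (22) each of its one-dimensional marginals is at most $\frac32\varpi$. Finally, $H''=\Pi*f^{\otimes N}$. Lemma C.2 and (18) give (20).

### Step 7: conclusion

Let $\theta^{(2)}\sim\Pi$ and $\xi\sim F^{\otimes N}$ be independent of each other and of $\theta^{(1)}$. Put $\theta=\theta^{(1)}+\theta^{(2)}$. The law of $\theta+\xi$ is $B*\Pi*F^{\otimes N}$. Convolution with $B$ is a contraction, so (11), (13) and (20) show that this law is within $o(1)$ of $P$.

The expected number of non-zero coordinates of $\theta$ is at most $N(\bar\rho+3\rho/2)=o(M)$. Each $|\theta_t^{(1)}|$ is at most $\eta$ times a Poisson($\bar\rho$) variable, and $\eta$ is polynomially small. In Case II, $\nu(|\theta|>1/4)\le C\psi(1/4)\le N^{-2}$ for large $K_1$. Hence, with probability tending to one, $\theta$ has at most $M$ jumps and $\max_t|\theta_t|\le1/2$. Condition $\theta$ on this event. This changes the law by $o(1)$ and preserves independence from $\xi$.

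Since $F/p\to1$ uniformly on $I$, the number $c_N=\int uF\,dy$ tends to one. Define

$$\sigma^2(t/N)=c_Ne^{\theta_t},\qquad Z_t=\pm(e^{\xi_t}/c_N)^{1/2},$$

with independent uniform signs, and extend $\sigma$ as a step function. Then $\log X_t^2=\theta_t+\xi_t$, which proves (b).

Moreover, $\sigma^2\in[1/2,2]$, $\mathbb EZ_t=0$, $\mathbb EZ_t^2=1$ and $\mathrm{Var}(Z_t^2)\to2$. From $F\le2p$ we obtain $\mathbb E|Z_t^2-1|^j\le1+2(2/c_N)^jj!$. This gives (2) and proves (a). The law constructed is a mixture of members of $\mathcal P_N(M)$, so the statement about tests follows. □
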